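\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\P{{\mathbb P}}
\def\E{{\mathbf E}}
\def\Var{{\mathrm{Var}}}
\def\KL{{\mathrm{KL}}}
\def\Ber{{\mathcal B}}
\def\copt{c_{\mathrm{opt}}}

\title{Worst-case growth of test martingales\\
by the Cauchy--Schwarz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\ge0$ be a random variable. The hypothesis $\E(X)\le\mu$ can be tested
by multiplying factors $1-c+cX_i/\mu$ along a random sample. Hendriks showed
that, among alternatives with a given mean and a given bound on the variance, a
two-point distribution has both the smallest growth rate for every $c$ and the
smallest optimal $c$. We obtain both conclusions from one application of the
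Cauchy--Schwarz inequality, after writing the growth rate as an integral. The
same integral gives a short proof that the tests attain power~1.
\end{abstract}

\emph{Mathematics Subject Classification:} Primary 62L12; Secondary 60E15,
60G42

\emph{Keywords:} Test supermartingale, growth rate, two-point distribution,
Cauchy--Schwarz inequality, consistency, audit sampling.

\section{Introduction}

Our starting point is the study by Hendriks \cite{H} of sequential tests for the
mean of a nonnegative random variable $X$. A gambler repeatedly stakes a
fraction $c$ of her capital on a ticket that returns $X/\mu$ per unit, and a
large capital counts as evidence against $\E(X)\le\mu$. See Waudby-Smith and
Ramdas \cite{WSR} for this technique and its history. The main result of
\cite{H} on the performance of these tests, Theorem~8 there, identifies the
least favorable alternative with a given mean and a given bound on the variance.
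It makes two comparisons, one of growth rates and one of optimal stakes.

The proof in \cite{H} interpolates a function by a quadratic polynomial and finds
the sign of the error from the Green's function of a third-order boundary value
problem. The resulting lemma is applied twice, once for each comparison, and is
combined with a theorem on the smoothness and concavity of the growth rate. For
bounded variables, Honda and Takemura \cite[Thms.~3 and~4]{HT} had earlier found
the same extremal distribution for the maximal growth rate, using Tchebycheff
systems and a minimax theorem.

What this note contributes is a proof that needs no interpolating polynomial, no
second or third derivatives and no theory of moment problems. We express the
slope of the growth rate through $\E(X/d(X))$, where $d$ is a positive affine
function. The Cauchy--Schwarz inequality bounds this from below in terms of
$\E(X)$ and $\E(X\,d(X))$, which involve only two moments. Both comparisons can
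be read off from that one bound.

The tools are not new. Nishiyama \cite{N} bounds a Kullback--Leibler divergence
by applying the Cauchy--Schwarz inequality to its derivative along a line of
mixtures and then integrating, and our argument follows the same pattern. The
moment inequality we use is classical; it is, for instance, a special case of
the Jensen-like inequalities for products in Merhav \cite{M}.

We call a random variable \emph{positive} if it is almost surely (a.s.)
nonnegative. We write $\Ber(p)$ for the Bernoulli distribution with mean $p$, and
\[
D_\KL(\Ber(p)\|\Ber(q))=(1-p)\log\frac{1-p}{1-q}+p\log\frac pq .
\]

Section~\ref{tests} describes the tests. Section~\ref{behavior} gives the integral
formula (Lemma~\ref{integral}) and deduces from it the consistency theorem
\cite[Thm.~5]{H} and the main theorem (Theorem~\ref{main}). These two deductions
are independent of each other. Section~\ref{audit} treats the bounded case that
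occurs in auditing.

\section{Test supermartingales and their growth rate}\label{tests}

Fix $\mu>0$. Let $X$ be positive and integrable, and let $X_1,X_2,\ldots$ be
independent copies of $X$. For $0\le c\le1$ and a probability measure $\pi$ on
$[0,1]$ put
\[
M_n(c)=\prod_{i=1}^n\Bigl(1-c+c\,\frac{X_i}\mu\Bigr),\qquad
M_n(\pi)=\int M_n(c)\,\pi(dc).
\]
Under $H_0:\E(X)\le\mu$ these are positive supermartingales starting at~1. The
test at level $\alpha$ rejects $H_0$ when the chosen process reaches $1/\alpha$.
The \emph{growth rate} is
\[
\lambda(c)=\E\bigl(\log(1-c+cX/\mu)\bigr).
\]
The logarithm lies between $\log(1-c)$ and $X/\mu$. So $\lambda(c)$ is finite for
$c<1$, while $\lambda(1)$ may be $-\infty$.

When $\E(X)>\mu$ we write $\copt$ for the point of $[0,1]$ at which $\lambda$ is
largest. It exists because $\lambda$ is upper semicontinuous by Fatou's lemma. It
is unique because $\log$ is strictly concave and $\P\{X\ne\mu\}>0$.

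\section{Behavior under the alternative}\label{behavior}

For $0\le u<1$ and $x\ge0$ define
\[
d_u(x)=(1-u)\mu+ux>0,\qquad h(u)=\E\Bigl(\frac{X}{d_u(X)}\Bigr).
\]

\begin{lemma}\label{integral}
For every positive integrable $X$ and $0\le c<1$,
\begin{equation}\label{formula}
\lambda(c)=\int_0^c\frac{h(u)-1}{1-u}\,du .
\end{equation}
\end{lemma}

\begin{proof}
Since $x-d_u(x)=(1-u)(x-\mu)$, we have
\[
\frac{\partial}{\partial u}\log\Bigl(1-u+u\,\frac x\mu\Bigr)
=\frac{x-\mu}{d_u(x)}
=\frac1{1-u}\Bigl(\frac{x}{d_u(x)}-1\Bigr).
\]
Integrate over $[0,c]$, put $x=X$ and take expectations. Fubini's theorem applies
because the integrand is at most $(X+\mu)/((1-c)\mu)$ in absolute value.
\end{proof}

\subsubsection*{Power of the tests}

\begin{theorem}[Consistency]\label{consistency}
Let $X$ be positive and integrable with $\E(X)>\mu$. There is $c_{\max}\in(0,1)$
such that $M_n(\pi)\to\infty$ a.s.\ for every probability measure $\pi$ on $[0,1]$
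that gives nonzero mass to $(0,c_{\max})$. The corresponding test therefore has
power~1.
\end{theorem}

This covers every fixed $c\in(0,c_{\max})$, and every density with mass
arbitrarily close to~0, which are the two cases of \cite[Thm.~5]{H}. The use of
Jensen's inequality on a restriction of $\pi$ is standard; see e.g.\ \cite{O}.

\begin{proof}
Fatou's lemma gives $\liminf_{u\downarrow0}h(u)\ge\E(X)/\mu>1$. By
\eqref{formula}, $\lambda>0$ on some interval $I=(0,c_{\max})$ with $c_{\max}<1$.
Let $\rho$ be $\pi$ conditioned on $I$. By Jensen's inequality,
\[
\log M_n(\pi)\ge\log\pi(I)+\sum_{i=1}^n\int_I\log(1-c+cX_i/\mu)\,\rho(dc).
\]
The summands are independent and identically distributed, lie between
$\log(1-c_{\max})$ and $X_i/\mu$, and have mean $\int_I\lambda\,d\rho>0$. Their sum
tends to $\infty$ a.s.\ by the strong law of large numbers.
\end{proof}

\subsubsection*{The worst case for given mean and variance}

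\begin{theorem}[{\cite[Thm.~8]{H}}]\label{main}
Given $\theta>\mu$ and $\sigma^2>0$, put
\[
\tau=\frac{\theta^2+\sigma^2}{\theta},\qquad c_0=\frac{\theta-\mu}{\tau-\mu},
\]
and let $X_0$ equal $\tau$ with probability $\theta/\tau$ and $0$ otherwise.
\begin{enumerate}
\item[(a)] $X_0$ has mean $\theta$ and variance $\sigma^2$. Its growth rate
\[
\lambda_0(c)=\Bigl(1-\frac\theta\tau\Bigr)\log(1-c)
+\frac\theta\tau\log\Bigl(1-c+c\,\frac\tau\mu\Bigr)
\]
is largest at $c_0$, where it equals
\[
\Bigl(1-\frac\theta\tau\Bigr)\log\frac{\tau-\theta}{\tau-\mu}
+\frac\theta\tau\log\frac\theta\mu
=D_\KL\bigl(\Ber(\theta/\tau)\,\|\,\Ber(\mu/\tau)\bigr).
\]
\item[(b)] Every positive $X$ with $\E(X)=\theta$ and $\Var(X)\le\sigma^2$
satisfies $\lambda(c)\ge\lambda_0(c)$ for all $c\in[0,1]$, and $\copt\ge c_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\mu<\theta<\tau$, so $0<c_0<1$. Also $\E(X_0)=\theta$ and
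$\E(X_0^2)=\theta\tau=\theta^2+\sigma^2$. The function $h$ belonging to $X_0$ is
\[
h_0(u)=\frac{\theta}{d_u(\tau)}=\frac{\theta}{\mu+u(\tau-\mu)},
\]
which is greater than 1 for $u<c_0$ and less than 1 for $u>c_0$. By
\eqref{formula}, and since $\lambda_0(1)=-\infty$, the maximum of $\lambda_0$ is at
$c_0$. Its value follows from $1-c_0=(\tau-\theta)/(\tau-\mu)$ and
$1-c_0+c_0\tau/\mu=\theta/\mu$.

(b) Apply the Cauchy--Schwarz inequality to
$X=\sqrt{X/d_u(X)}\cdot\sqrt{X\,d_u(X)}$ and use $\E(X^2)\le\theta\tau$:
\begin{equation}\label{CS}
h(u)\ \ge\ \frac{\E(X)^2}{\E(X\,d_u(X))}
\ =\ \frac{\theta^2}{(1-u)\mu\theta+u\,\E(X^2)}
\ \ge\ \frac{\theta}{d_u(\tau)}\ =\ h_0(u).
\end{equation}
By \eqref{formula} this gives $\lambda(c)\ge\lambda_0(c)$ for $c<1$, and the case
$c=1$ is trivial. It also gives $h>1$ on $[0,c_0)$. So $\lambda$ is strictly
increasing on $[0,c_0]$, and $\copt\ge c_0$.
\end{proof}

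The proof shows more than is stated: $\lambda-\lambda_0$ is nondecreasing on
$[0,1)$. It also settles the case of equality and allows weaker hypotheses.

\begin{remark}\label{equality}
Suppose that $h(u)=h_0(u)$ for some $0<u<1$. Equality in the first step of
\eqref{CS} forces $d_u(X)$, and hence $X$, to be a.s.\ constant on $\{X>0\}$.
Equality in the other estimate shows that this constant is $\E(X^2)/\E(X)=\tau$.
So $X$ is distributed as $X_0$. For every other $X$ in (b) we therefore have
$\lambda>\lambda_0$ on $(0,1)$. For such $X$ we also have $\copt>c_0$, because
$h(c_0)>1$ and $h$ is continuous by dominated convergence.
\end{remark}

\begin{remark}\label{weaker}
For any positive $X$ with $0<\E(X^2)<\infty$, the first step of \eqref{CS} reads
\[
\frac1{h(u)}\le(1-u)\,\frac{\mu}{\E(X)}+u\,\frac{\E(X^2)}{\E(X)^2}.
\]
Hence $h\ge h_0$, and the conclusions of (b) hold, whenever $\E(X)\ge\theta$ and
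$\E(X^2)/\E(X)^2\le\tau/\theta$. Given $\E(X)\ge\theta$, the second condition
follows either from $\Var(X)\le\sigma^2$ or from $X\le\tau$ a.s.
\end{remark}

\section{Application to audit sampling}\label{audit}

An auditor samples a relative misstatement $T$ with $0\le T\le1$ and hopes to
reject $H_0:\E(T)\ge m$. Suppose that in fact $\E(T)\le\nu$, where $0<\nu<m<1$.
Apply Remark~\ref{weaker} with $X=1-T$, $\mu=1-m$, $\theta=1-\nu$ and
$\sigma^2=\nu(1-\nu)$, so that $\tau=1$. Whatever the distribution of $T$,
\[
\copt\ge c_0=\frac{m-\nu}{m},\qquad
\lambda(c_0)\ge D_\KL(\Ber(\nu)\|\Ber(m)),
\]
with equality in both for $T\sim\Ber(\nu)$. For $m=0.05$ and $\nu=0.02$ this
recovers the stake $0.6$ and the guaranteed growth rate $0.01214$ found in
\cite{H}.

\begin{thebibliography}{9}

\bibitem{H} H.~Hendriks, Test martingales for bounded random variables,
arXiv:2109.08923 (2021).

\bibitem{HT} J.~Honda and A.~Takemura, Stochastic bandit based on empirical
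moments, arXiv:1105.2879 (2011).

\bibitem{M} N.~Merhav, Some families of Jensen-like inequalities with application
to information theory, arXiv:2304.03063 (2023).

\bibitem{N} T.~Nishiyama, A new lower bound for Kullback--Leibler divergence based
on Hammersley--Chapman--Robbins bound, arXiv:1907.00288 (2019).

\bibitem{O} F.~Orabona, Optimal priors for betting tests with bounded payoffs: an
exact expected-time characterization, arXiv:2610.25821 (2026).

\bibitem{WSR} I.~Waudby-Smith and A.~Ramdas, Estimating means of bounded random
variables by betting, \emph{J. R. Stat. Soc. Ser. B} \textbf{86} (2024), 1--27.

\end{thebibliography}
\end{document}
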